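\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Fp}{\mathcal{F}}
\newcommand{\Ip}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{exmp}{Example}[section]
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{Graphs That Preserve Laplacian Controllability\\ under Every Controllable Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A link is a connected simple graph with a set of input vertices, each driven by its own signal, and a set of ports. Each port is joined by one edge to the root of a further connected simple graph, called a load. The link is universal if the resulting graph is Laplacian controllable whenever every load is Laplacian controllable from its root. A path between its two ends is the known example. We prove that a link is universal if and only if none of its transmission zeros is a totally positive algebraic integer. The proof rests on an interpolation theorem: at finitely many pairwise nonconjugate totally positive algebraic integers $\lambda_i$, the admittance of a simple graph that is controllable from its root can take any prescribed values in $\Q(\lambda_i)\cup\{\infty\}$. We also show that the characteristic polynomials of the uncontrollable parts of connected simple graphs with one input vertex are exactly the monic integer polynomials whose roots are all positive. Examples include a universal link with real zeros and an infinite family of dense universal links.
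\end{abstract}

\end{frontmatter}

\section{Introduction}
A network of agents that follows the consensus policy can sometimes be steered to any state through a single agent. Whether this is possible depends on the Laplacian eigenvectors of the underlying graph~\cite{tan04,rah09}. These are known for special families such as paths~\cite{par12} and antiregular graphs~\cite{agu15}, and larger controllable networks are usually assembled from smaller ones. Available schemes include whiskering~\cite{hud16}, standard graph products~\cite{and20} and the interconnection of two antiregular graphs of nearly equal size~\cite{hsu17}.

Hsu~\cite{hsu18} regarded a path as a chain of two-vertex antiregular graphs. He showed that the chain stays controllable when its cells are replaced by larger antiregular graphs of one common size, each entered at a degree-repeating vertex and left at its terminal or dominating vertex; see also~\cite{hsu19}. He also showed that a path can be placed between the input and any graph that is controllable from a vertex. The second statement holds whatever follows the path, while the first concerns identical cells. The difference is real: a four-vertex antiregular cell followed at its terminal vertex by a two-vertex cell is uncontrollable (Example~\ref{ex:anti}). This leads to the question studied here. \emph{Which graphs, like the path, pass control on to every controllable graph attached behind them?} We call them universal links. They are the cells that can be used in a design without any knowledge of the rest of the network.

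It is classical that an interconnection of controllable systems loses controllability through a coincidence at a zero of a subsystem~\cite{gil63,zhou15}. This gives a sufficient condition for universality. A characterization has to decide which coincidences are actually produced by an unweighted graph that is itself controllable, and this is an inverse spectral problem. With real edge weights any positive Laplacian eigenvalues can be prescribed~\cite{dev19}. Without weights, Estes~\cite{est92} proved that every totally real algebraic integer is an adjacency eigenvalue of a graph, and Salez~\cite{sal15} proved that trees suffice. Bahmani and Kiani~\cite{bah19} conjectured the Laplacian analogue for trees. The statements for unweighted graphs prescribe an eigenvalue and put no condition on the rest of the spectrum. We need to prescribe arbitrary values of a resolvent entry, while all eigenvalues stay simple and no eigenvector vanishes at the root.

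Our first contribution, Theorem~\ref{thm:int}, solves this inverse problem at any finite set of totally positive algebraic integers. The second, Theorem~\ref{thm:main}, answers the question for any number of inputs and ports: a link is universal exactly when none of its zeros is a totally positive algebraic integer. The criterion is arithmetic, and it differs from the one for weighted loads (Example~\ref{ex:house}). We then determine all uncontrollable spectra of connected graphs with one input vertex. Finally we show that a chain of identical cells is controllable as soon as the chain of two cells is, which explains why such chains do not need universal cells.

Section~2 fixes the terminology. Section~3 contains the results, their proofs and the examples, and Section~4 lists the questions that remain.

\section{Preliminaries}
Graphs are finite, simple and connected, and they are unweighted unless we say otherwise. The Laplacian matrix of $G=(V,E)$ is $\Lp_G$, and $e_v$ is the standard basis vector of $v\in V$. The identity and all-ones matrices are $I$ and $J$, and we abbreviate $\Lp-tI$ to $\Lp-t$. For a nonempty set $A\subseteq V$ consider the system
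\begin{equation}\label{eq:sys}
\dot{x}=-\Lp_Gx+\sum_{a\in A}u_a e_a .
\end{equation}
We say that $G$ is \emph{controllable from $A$} if~(\ref{eq:sys}) is controllable. An eigenvector of $\Lp_G$ that vanishes on $A$ is called \emph{hidden}, and so is its eigenvalue. The hidden eigenvectors span the \emph{hidden subspace}, which is the orthogonal complement of the span of the vectors $\Lp_G^ke_a$, $k\ge0$, $a\in A$. The monic characteristic polynomial of $\Lp_G$ on this subspace is the \emph{hidden polynomial}. It has integer coefficients because the subspace is defined over $\Q$. For a rooted graph $(H,r)$, weighted or not, the words controllable and hidden refer to $A=\{r\}$.

An algebraic integer is \emph{totally positive} if all its conjugates are real and positive. If the spectrum of an integer matrix is real and nonnegative, then each of its nonzero eigenvalues is a totally positive algebraic integer. This applies to every hidden eigenvalue of a graph, since the eigenvectors for $0$ are constant. A nonconstant polynomial in $\Z[t]$ is \emph{admissible} if it is monic and its roots are simple, real and positive.

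A \emph{link} is a triple $(G,A,B)$, where the set $A$ of inputs and the set $B$ of ports are nonempty subsets of $V$ and may overlap. To \emph{load} the link, take disjoint rooted graphs $(H_b,r_b)$, $b\in B$, and add the edges $br_b$. The link is \emph{universal} if the loaded graph is controllable from $A$ for every choice of controllable loads. For real $\mu$ put
\begin{equation}\label{eq:W}
W(\mu):=\{x\in\R^V:\ x_a=0\ \text{for } a\in A,\ \ ((\Lp_G-\mu)x)_v=0\ \text{for } v\notin B\}.
\end{equation}
We call $\mu$ a \emph{transmission zero}, or simply a \emph{zero}, of the link if $W(\mu)\ne\{0\}$. With this convention the hidden eigenvalues of $G$ count as zeros.

If $A=\{a\}$ and $B=\{b\}$ we write $(G,a,b)$. The zeros are then the real roots of the cofactor
\begin{equation}\label{eq:psi}
\psi(t):=\det(\Lp_G-t)\,\big((\Lp_G-t)^{-1}\big)_{ab}=\sum_{\Pi}\det\big((\Lp_G-t)[V\setminus\Pi]\big).
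\end{equation}
The last expression is the usual path expansion of a cofactor. Here $\Pi$ runs over the paths from $a$ to $b$, brackets denote a principal submatrix, and the empty determinant is $1$. By the matrix-tree theorem $\psi(0)>0$. Hence $(G,a,b)$ has finitely many zeros, and $0$ is not one of them.

We use the Popov--Belevitch--Hautus test in the following form.
\begin{thm}\label{thm:pbh}\cite{chen99}
A graph, weighted or not, is controllable from $A$ if and only if it has no hidden eigenvector.
\end{thm}

\section{Main Results}
\subsection{Admittances and zeros}
For a rooted graph $(H,r)$ and real $\mu$ let
\[
\Sp_H(\mu):=\{(x,j)\in\R^{V(H)}\times\R:\ (\Lp_H-\mu)x=je_r\},
\]
and let $\Lp_{H,r}$ be $\Lp_H$ without row and column $r$. The \emph{slope} of a nonzero pair $(\xi,j)$ is $j/\xi\in\R\cup\{\infty\}$. The first two lemmas are standard linear algebra, and we prove them in the form that we need.

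\begin{lem}\label{lem:adm}
Suppose $\mu$ is not a hidden eigenvalue of $(H,r)$. Then $\Sp_H(\mu)$ has dimension one, and $(x,j)\mapsto(x_r,j)$ is injective on it. The slope of the image, called the \emph{admittance} of $H$ at $\mu$, is
\begin{equation}\label{eq:y}
y_H(\mu)=\frac{\det(\Lp_H-\mu)}{\det(\Lp_{H,r}-\mu)},
\end{equation}
and the two determinants are not both zero.
\end{lem}
\begin{pf}
There is one more unknown than there are equations, so $\Sp_H(\mu)\neq\{0\}$. A nonzero element with $x_r=j=0$ would give a hidden eigenvector. By the symmetry of $\Lp_H$, any two elements satisfy $jx'_r=j'x_r$, so the dimension is one. Multiplication by the adjugate gives $\det(\Lp_H-\mu)x_r=\det(\Lp_{H,r}-\mu)j$. If the first determinant vanishes, some nonzero element has $j=0$. If the second vanishes, some nonzero element has $x_r=0$. These cannot both happen.\qed
\end{pf}

For $x\in W(\mu)$ and $b\in B$ put $j_b(x):=-((\Lp_G-\mu)x)_b$. We call the pair $d_b(x):=(x_b-j_b(x),\,j_b(x))$ the \emph{demand} of $x$ at $b$.

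\begin{lem}\label{lem:match}
Let $(G,A,B)$ carry controllable loads. Restriction to $G$ is a bijection from the hidden $\mu$-eigenvectors of the loaded graph onto the nonzero $x\in W(\mu)$ such that each $d_b(x)$ is zero or has slope $y_{H_b}(\mu)$. If $d_b(x)=0$, the eigenvector vanishes on $H_b$. If $B=\{b\}$, all nonzero demands of vectors in $W(\mu)$ have the same slope.
\end{lem}
\begin{pf}
Let a vector equal $x$ on $G$ and $h^b$ on $H_b$. It vanishes on $A$ and satisfies the eigenvalue equations on $G$ if and only if $x\in W(\mu)$ and $j_b(x)=x_b-h^b_{r_b}$ for all $b$. The latter condition says that $(h^b_{r_b},j_b(x))=d_b(x)$. The equations on $H_b$ then say that $(h^b,j_b(x))\in\Sp_{H_b}(\mu)$, and Lemma~\ref{lem:adm} gives the first two claims. If $B=\{b\}$, symmetry gives $j_b(x)x'_b=j_b(x')x_b$ for $x,x'\in W(\mu)$, so the two demands are linearly dependent.\qed
\end{pf}

\subsection{Controllable graphs with prescribed eigenvalues}
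We first construct controllable graphs whose admittance vanishes at prescribed points. The construction starts from a nonsymmetric integer matrix, turns it into a weighted graph, and then removes the weights.

For an admissible polynomial $P$ of degree $d$ put $\Op_P:=\Z[t]/(P)$ and $R_P:=\Q[t]/(P)$. Evaluation at the roots of $P$ identifies $R_P\otimes\R$ with $\R^d$. A rational function over $\Q$ with no pole at these roots defines an element of $R_P$, which is invertible if the function vanishes at none of them. The idea of showing that an additive semigroup of attainable values is a group, and finally a whole field, is due to Salez~\cite{sal15}, who applied it to adjacency matrices of trees.

\begin{lem}\label{lem:span}
Let $P$ be admissible. There are positive integers $\gamma$ and $\alpha$, where $\gamma$ divides $\alpha$ and exceeds all roots of $P$, and a finite set $\Ip$ of positive integers, with the following properties. Put
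\begin{equation}\label{eq:Y}
Y:=-t+\frac{\alpha t}{t-\gamma},\qquad \phi_\beta:=\frac{Y}{Y+\beta}\quad(\beta\in\Ip).
\end{equation}
Then every $Y+\beta$ is invertible in $R_P$. Moreover, if an additive submonoid $\Fp$ of $R_P$ contains a positive integer multiple of each $\phi_\beta$, then $\Fp$ is a group and contains $M\Op_P$ for some integer $M\ge1$.
\end{lem}
\begin{pf}
Let $\lambda_1,\dots,\lambda_d$ be the roots, fix an integer $\gamma>\max\lambda_i$, and put
\[
\eta_i:=-Y(\lambda_i)=\lambda_i+\alpha\lambda_i/(\gamma-\lambda_i).
\]
The numbers $\lambda_i/(\gamma-\lambda_i)$ are positive and distinct. For a large multiple $\alpha$ of $\gamma$ we therefore have $\eta_i\ge2$ and $|\eta_i-\eta_l|\ge d+1$ for $i\ne l$. Let $\beta$ run over the positive integers other than the $\eta_i$. We claim that the vectors $\phi_\beta=(\eta_i/(\eta_i-\beta))_i$ generate $\R^d$ as a convex cone.

If not, they lie in a closed half-space, so some $c\ne0$ satisfies $\sum_l c_l/(\eta_l-\beta)\ge0$ for all such $\beta$. Choose $i$ with $|c_i|$ maximal, and choose $\beta$ with $0<|\eta_i-\beta|\le1$ on the side of $\eta_i$ that makes the $i$th term negative. That term is at most $-|c_i|$, and the others add up to at most $(d-1)|c_i|/d$. This contradiction proves the claim.

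Finitely many $\beta$ suffice to generate a basis of $\R^d$ and its negative, and we let $\Ip$ consist of these. A feasible system of rational linear equations and inequalities has a rational solution, so every $z\in R_P$ is a nonnegative rational combination of the $\phi_\beta$. Hence some positive integer multiple of $z$ lies in $\Fp$. If $z\in\Fp$ and $k(-z)\in\Fp$ with $k\geq1$, then $-z=k(-z)+(k-1)z\in\Fp$. Thus $\Fp$ is a group, and it contains positive multiples of $1,t,\dots,t^{d-1}$.\qed
\end{pf}

A \emph{rate tree} is a tree with root $0$ and a positive integer $q_{il}$ for each ordered pair of adjacent nodes. Its matrix $Q$ has the entries $-q_{il}$ at these pairs, zeros at the other off-diagonal positions, and zero row sums. Since a tree has no cycles, there are positive integers $m_i$ with
\begin{equation}\label{eq:bal}
m_iq_{il}=m_lq_{li}\quad\text{for all adjacent } i,l .
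\end{equation}
Then $\mathrm{diag}(m_i)Q$ is a weighted Laplacian matrix, so the spectrum of $Q$ is real and nonnegative.

In the next three lemmas, $p$ is an admissible polynomial and $\Sigma$ is a finite set of nonzero real numbers that contains no root of $p$.

\begin{lem}\label{lem:tree}
There is a rate tree such that every root of $p$ is an eigenvalue of $Q$, no element of $\Sigma$ is an eigenvalue of $Q$, and no eigenvector of $Q$ vanishes at the root.
\end{lem}
\begin{pf}
Elements of $\Sigma$ that are not totally positive algebraic integers cannot be eigenvalues, and we discard them. Let $P$ be the product of $p$ and the distinct minimal polynomials of the remaining elements. It is admissible. By Lemma~\ref{lem:span} there is an $M\geq1$ such that every element of $M\Op_P$ has the form $\sum_{\beta\in\Ip}n_\beta\phi_\beta$ with integers $n_\beta\ge0$.

The tree consists of paths, called legs, that start at the root. For $\beta\in\Ip$ there is a leg $0,u_\beta,v_\beta$ with
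\[
q_{0u_\beta}=n_\beta,\qquad q_{u_\beta0}=\beta,\qquad q_{u_\beta v_\beta}=\alpha,\qquad q_{v_\beta u_\beta}=\gamma ,
\]
which is omitted if $n_\beta=0$. One more leg has $m$ nodes besides the root. All its rates are $1$, except that the rate leaving the root is $n$. We choose $m$, $n$ and the $n_\beta$ in this order.

The principal submatrix of $Q$ on $\{u_\beta,v_\beta\}$ is
\[
Q_\beta=\begin{bmatrix}\alpha+\beta&-\alpha\\-\gamma&\gamma\end{bmatrix},\qquad
\det(Q_\beta-t)=(\gamma-t)(\beta-t)-\alpha t=(\gamma-t)(Y+\beta).
\]
Two of these determinants differ by a nonzero multiple of $\gamma-t$, and none vanishes at $\gamma$. So the spectra of the $Q_\beta$ are pairwise disjoint. They contain no root of $P$, because $Y+\beta$ is invertible.

The submatrix $D_m$ of the last leg is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. The determinants $\delta_m:=\det(D_m-t)$ satisfy
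\[
\delta_{m+1}=(2-t)\delta_m-\delta_{m-1},\qquad \delta_{-1}=\delta_0=1,
\]
and the roots of $\delta_m$ are $2-2\cos\frac{(2k-1)\pi}{2m+1}$, $1\le k\le m$. If $\rho\in(0,1)$ is rational and its denominator divides $m+1$, then $2-2\cos\rho\pi$ is not among these roots. Also, the recurrence is invertible and $\Op_P/M\Op_P$ is finite, so $(\delta_m,\delta_{m+1})$ is purely periodic modulo $M\Op_P$. Taking $m+1\ge2$ divisible by a suitable integer, we therefore obtain
\[
\delta_m\equiv\delta_{m+1}\equiv1\pmod{M\Op_P},
\]
while no root of $\delta_m$ is a root of $P$ or an eigenvalue of some $Q_\beta$.

Let $n$ be the square of the determinant of multiplication by $\delta_m$ on $\Op_P$. Then $n>0$ and $n\equiv1\pmod M$, and $n/\delta_m\in\Op_P$ by the Cayley--Hamilton theorem. The Schur complement of $Q-t$ onto the root is
\begin{align*}
F(t)&=-t+n\Big(1-\frac{\delta_{m-1}}{\delta_m}\Big)+\sum_{\beta}n_\beta\Big(1-\frac{\beta}{Y+\beta}\Big)\\
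&=(n-1)t+\frac{n}{\delta_m}(\delta_{m+1}-\delta_m)+\sum_\beta n_\beta\phi_\beta .
\end{align*}
The first two terms lie in $M\Op_P$, so we can choose the $n_\beta$ such that $F=Mp$ in $R_P$. A root $\lambda$ of $P$ is an eigenvalue of $Q$ exactly when $F(\lambda)=0$, that is, when $p(\lambda)=0$.

Finally, suppose an eigenvector vanishes at the root. On each leg it is zero or an eigenvector of the submatrix of that leg. These submatrices have disjoint spectra, so it is nonzero on only one leg. The equation at the root makes its first entry on that leg zero, and tridiagonality makes all the others zero, a contradiction.\qed
\end{pf}

Next we realize $Q$ as the quotient matrix of an almost equitable partition~\cite{car07}. Edges inside the parts do not affect the quotient, and we use them to obtain controllability.

\begin{lem}\label{lem:wt}
There is a controllable weighted rooted graph, all of whose edge weights are odd positive integers, such that every root of $p$ and no element of $\Sigma$ is a Laplacian eigenvalue.
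\end{lem}
\begin{pf}
Take the tree of Lemma~\ref{lem:tree}. Scale the integers in~(\ref{eq:bal}) so that each exceeds $2$, all rates and all elements of $\Sigma$. Take disjoint sets $V_i$ of sizes $m_i$ and a root $r\in V_0$. For adjacent $i,l$ join $V_i$ and $V_l$ by a bipartite graph with unit weights in which the vertices of $V_i$ have degree $q_{il}$ and those of $V_l$ have degree $q_{li}$. For instance, join the successive vertices of $V_i$ to successive blocks of $q_{il}$ vertices of $V_l$, taken cyclically. Join every pair inside each $V_i$ by an edge of odd positive weight. Choose these weights so that the hidden subspace $U$ has the least possible dimension, and let $\Lp$ be the Laplacian matrix.

Let $Z_i$ be the span of the vectors $e_u-e_v$ with $u,v\in V_i$. On the vectors that are constant on each $V_i$, the matrix $\Lp$ acts as $Q$. The orthogonal complement $\bigoplus Z_i$ of these vectors is therefore invariant. All eigenvalues on it are at least $\min m_i$, because each $V_i$ carries a complete graph with weights at least $1$. This proves the claims about eigenvalues. It remains to show that $U=\{0\}$.

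Let $z=e_u-e_v$ with distinct $u,v\in V_i$. We claim that $z\in U$ or $z\in U^\perp$. If $z\notin U$, then $e_r^T\Lp^kz\ne0$ for some $k$. So $e_r^T(\Lp-t)^{-1}z$ is not identically zero, and neither is the polynomial
\[
\det\begin{bmatrix}\Lp-t&z\\ e_r^T&0\end{bmatrix}.
\]
A hidden $\mu$-eigenvector $x$ of $\Lp+wzz^T$ gives the null vector $(x,\,wz^Tx)$ of this matrix at $t=\mu$. Thus $\mu$ lies in a finite set that does not depend on $w$. If $x$ and $x'$ are $\mu$-eigenvectors for the parameters $w$ and $w'$, symmetry gives $(w-w')(z^Tx)(z^Tx')=0$. Consequently, for all but finitely many $w$, every hidden eigenvector of $\Lp+wzz^T$ is orthogonal to $z$, and so lies in $U\cap z^\perp$. Take such a $w$ even and positive. Minimality gives $U\cap z^\perp=U$, which proves the claim.

The vectors $e_u-e_v$ and $e_u-e_{v'}$ are not orthogonal, so they fall under the same alternative. Hence each $Z_i$ lies in $U$ or in $U^\perp$. Since all vectors of $U$ vanish at $r$, we have $Z_0\subseteq U^\perp$. Suppose $Z_i\subseteq U^\perp$ and $l$ is adjacent to $i$. A vertex $v\in V_l$ has a neighbor $u$ and a nonneighbor $u'$ in $V_i$. As $u$ and $u'$ have equally many neighbors in $V_l$, some $v'\in V_l$ is adjacent to $u'$ and not to $u$. Then
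\[
(e_v-e_{v'})^T\Lp(e_u-e_{u'})=-2 .
\]
Since $U^\perp$ is invariant, $e_v-e_{v'}\notin U$, and so $Z_l\subseteq U^\perp$. Thus all $Z_i$ lie in $U^\perp$. A hidden eigenvector would be constant on each $V_i$ and would give an eigenvector of $Q$ that vanishes at the root. There is none.\qed
\end{pf}

To remove the weights we use the Chebyshev polynomials defined by $g_0=0$, $g_1=1$ and $g_{w+1}(c)=cg_w(c)-g_{w-1}(c)$. They satisfy
\begin{equation}\label{eq:cheb}
\begin{gathered}
g_w(2\cos\theta)=\frac{\sin w\theta}{\sin\theta},\qquad g_w(-c)=(-1)^{w-1}g_w(c),\\
g_w(2)=w,\qquad g_w'(2)=\frac{w^3-w}{6}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:simple}
There is an infinite sequence of controllable unweighted rooted graphs $\Gamma_N$ such that $y_{\Gamma_N}(\lambda)=0$ at every root $\lambda$ of $p$, while for each $\mu\in\Sigma$ the values $y_{\Gamma_N}(\mu)$ are finite and $|y_{\Gamma_N}(\mu)|\to\infty$.
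\end{lem}
\begin{pf}
Take the weighted graph of Lemma~\ref{lem:wt}, with vertex set $V$, root $r$, Laplacian matrix $\Lp$ and weights $w_{uv}$. We put $w_{uv}=0$ if $uv$ is not an edge. For an even positive integer $s$ define
\[
\Phi(c):=\mathrm{diag}(\Lp_{uu})-\big[g_{w_{uv}}(c)\big]_{u,v\in V}+(g_s(c)-s)I .
\]
The weights are odd, so $\Phi(2)=\Lp$ and $\Phi(-2)=\Lp-2s$. Fix $s$ so large that these two matrices have disjoint spectra, that $\Phi'(2)$ and $\Phi'(-2)$ are positive definite, and that $s+\mu-\Lp_{rr}-2\ne0$ for all $\mu\in\Sigma$. This is possible by~(\ref{eq:cheb}). Below, $N$ runs over the sufficiently large primes.

\emph{Step 1: the graph.} Let $T$ be $2I$ minus the Laplacian matrix of the path on $\{1,\dots,N\}$. Its eigenvalues are $c_k=2\cos(k\pi/N)$, $0\le k<N$. The eigenvectors $f_k(i)=\cos\frac{k(2i-1)\pi}{2N}$ have nonzero first entries. Extend $x\in\R^N$ to $\Z$ by $x(1-i)=x(i)=x(i+2N)$. Then $(Tx)(i)=x(i-1)+x(i+1)$, and hence
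\[
(g_w(T)x)(i)=x(i-w+1)+x(i-w+3)+\dots+x(i+w-1).
\]
For $w\le N$ the $w$ arguments are distinct modulo $2N$ and have the same parity, whereas $i\mapsto1-i$ changes parity. So they represent distinct vertices, and $g_w(T)$ is a symmetric binary matrix with row sums $w$. The same formula gives $g_s(T)_{11}=1$.

Let $\Gamma_N$ have vertex set $V\times\{1,\dots,N\}$ and root $(r,1)$. For $u\ne v$ join $(u,i)$ to $(v,l)$ if $g_{w_{uv}}(T)_{il}=1$. For $i\ne l$ join $(u,i)$ to $(u,l)$ if $g_s(T)_{il}=0$. This is a simple graph with Laplacian matrix $X+I\otimes(NI-J)$, where
\[
X:=\mathrm{diag}(\Lp_{uu})\otimes I-\sum_{u\neq v}e_ue_v^T\otimes g_{w_{uv}}(T)+I\otimes(g_s(T)-s).
\]
On $\R^V\otimes f_k$ the matrix $X$ acts as $\Phi(c_k)$, so $\|X\|$ is bounded independently of $N$. The Laplacian matrix acts there as $\Lp$ if $k=0$, and as $\Phi(c_k)+N$ if $k\ge1$. We call these matrices the blocks.

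\emph{Step 2: controllability.} The determinant of $[\,e_r\ \ \Phi(c)e_r\ \cdots\ \Phi(c)^{|V|-1}e_r\,]$ is a polynomial in $c$ that is nonzero at $c=2$. The sets $\{c_1,\dots,c_{N-1}\}$ for different primes are disjoint, so for large $N$ they avoid its roots. Hence no eigenvector of a block vanishes at $r$. It now suffices to show that different blocks have disjoint spectra. For the block $k=0$ this holds for large $N$ by the bound on $\|X\|$.

For the other blocks put $\chi(t,c):=\det(\Phi(c)-t)\in\Z[t,c]$. The eigenvalues of $\Phi(\pm2)$ are simple, since the weighted graph is controllable. If $\nu$ is one of them and $x$ is a unit eigenvector, then $\partial_c\chi(\nu,\pm2)$ is a nonzero multiple of $x^T\Phi'(\pm2)x>0$. So each of the three pairs
\[
\{\chi(t,2),\chi(t,-2)\},\quad\{\chi(t,2),\partial_c\chi(t,2)\},\quad\{\chi(t,-2),\partial_c\chi(t,-2)\}
\]
is coprime in $\Q[t]$. There is therefore a nonzero integer $\Delta$ that lies in each of the three ideals of $\Z[t]$ generated by these pairs. Take $N>|\Delta|$.

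Suppose that $\chi(\nu,c_k)=\chi(\nu,c_l)=0$ with $k\ne l$. Then $\nu$ is an algebraic integer. Work modulo a maximal ideal $\mathfrak{m}$ of the ring of all algebraic integers with $N\in\mathfrak m$. If $\zeta^N=\pm1$, then $(\zeta\mp1)^N\equiv0$, so $\zeta\equiv\pm1$. Thus each of $c_k,c_l$ is congruent to $2$ or $-2$. If the signs differ, both members of the first pair vanish at $\nu$ modulo $\mathfrak m$. If the signs agree, consider
\[
0=\frac{\chi(\nu,c_k)-\chi(\nu,c_l)}{c_k-c_l}.
\]
The quotient is an integer polynomial in $\nu,c_k,c_l$, and it is congruent to $\partial_c\chi(\nu,\pm2)$. So both members of the second or third pair vanish at $\nu$ modulo $\mathfrak m$. In every case $\Delta\in\mathfrak m\cap\Z=N\Z$, a contradiction.

Hence no Laplacian eigenvector of $\Gamma_N$ vanishes at the root. In particular $\Gamma_N$ is connected, and it is controllable. The roots of $p$ are eigenvalues of the block $k=0$, so the admittance vanishes there by~(\ref{eq:y}).

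\emph{Step 3: the values on $\Sigma$.} For large $N$, a number $\mu\in\Sigma$ is an eigenvalue of no block. Then $1/y_{\Gamma_N}(\mu)=e^T(\Lp_{\Gamma_N}-\mu)^{-1}e$ with $e=e_r\otimes e_1$. Write $e=e'+e''$, where $e'=e_r\otimes f_0/N$ is the component in the block $k=0$. We have $\|e''\|^2=1-1/N$ and
\[
e''^T(X-\mu)e''=e^T(X-\mu)e+O(N^{-1})=\Lp_{rr}+1-s-\mu+O(N^{-1}).
\]
With $\rho:=e_r^T(\Lp-\mu)^{-1}e_r$, the Neumann series gives
\[
\frac1{y_{\Gamma_N}(\mu)}=\frac{\rho}{N}+e''^T(N+X-\mu)^{-1}e''
=\frac{\rho+1}{N}+\frac{s+\mu-\Lp_{rr}-2}{N^2}+O(N^{-3}).
\]
The second coefficient is nonzero. So the right side is nonzero for large $N$, and it tends to $0$.\qed
\end{pf}

\subsection{Prescribing the admittance}
The graphs of Lemma~\ref{lem:simple} have no effect at the roots of $p$ when they are attached by an edge. We use them to remove all other hidden eigenvalues from an arbitrary graph. Attachments are also used to make adjacency spectra simple in~\cite{mae26}. The additional requirement here is property~2.

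\begin{lem}\label{lem:rep}
Let $(H,r)$ be a rooted graph and let $p$ be admissible. There is a rooted graph $(H',r)$ containing $H$ such that
\begin{enumerate}
\item every hidden eigenvalue of $H'$ is a root of $p$;
\item for every root $\lambda$ of $p$, the map $(x,j)\mapsto(x|_H,j)$ is an isomorphism from $\Sp_{H'}(\lambda)$ onto $\Sp_H(\lambda)$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $v_1,\dots,v_n$ be the vertices of $H_0:=H$. Given $H_{i-1}$, let $\Sigma$ consist of those zeros of the link $(H_{i-1},r,v_i)$ that are not roots of $p$. It is a finite set of nonzero numbers. By Lemma~\ref{lem:match}, the nonzero demands at each $\mu\in\Sigma$ have at most one slope. Lemma~\ref{lem:simple} gives a controllable graph $\Gamma$ whose admittance vanishes at the roots of $p$ and differs from this slope at each $\mu\in\Sigma$. Let $H_i$ be the link loaded with $\Gamma$, and put $H':=H_n$.

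Consider a hidden eigenvector of $H_i$ whose eigenvalue $\mu$ is not a root of $p$. By Lemma~\ref{lem:match}, $\mu\in\Sigma$ and the demand is zero. So the vector vanishes at $v_i$ and on $\Gamma$, and it restricts to a hidden $\mu$-eigenvector of $H_{i-1}$. Applying this for $i=n,\dots,1$ shows that such an eigenvector of $H'$ would vanish everywhere. This proves property~1.

Now let $p(\lambda)=0$. A vector $x$ on $H_{i-1}$ and a vector $h$ on $\Gamma$ satisfy the equations on $\Gamma$ if and only if $(h,\,x_{v_i}-h_o)\in\Sp_\Gamma(\lambda)$, where $o$ is the root of $\Gamma$. Since $y_\Gamma(\lambda)=0$, there is exactly one such $h$ for each $x$, and it has $h_o=x_{v_i}$. The new edge therefore contributes nothing to the equation at $v_i$. This proves property~2 at each step.\qed
\end{pf}

\begin{thm}\label{thm:int}
Let $\lambda_1,\dots,\lambda_k$ be pairwise nonconjugate totally positive algebraic integers, and let $z_i\in\Q(\lambda_i)\cup\{\infty\}$. There is a simple rooted graph $H$, controllable from its root, with $y_H(\lambda_i)=z_i$ for $i=1,\dots,k$.
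\end{thm}
\begin{pf}
Let $p$ be the product of the minimal polynomials of the $\lambda_i$, so that $R_p\cong\prod_i\Q(\lambda_i)$. Call a rooted graph $(H,r)$ \emph{proper} if $\Lp_{H,r}-\lambda$ is nonsingular at every root $\lambda$ of $p$. It need not be controllable, but no root of $p$ is hidden in it. Its admittance at these roots is the Schur complement of $\Lp_H-t$ onto $r$, and so defines an element $y_H\in R_p$. Put
\[
\Fp:=\{y_H+t:\ H\text{ proper}\}\subseteq R_p .
\]
The one-vertex graph gives $0\in\Fp$. Identifying the roots of two proper graphs gives a proper graph with admittance $y_{H_1}+y_{H_2}+t$, so $\Fp$ is an additive monoid. Fix a graph $\Gamma$ from Lemma~\ref{lem:simple}. It is proper by Lemma~\ref{lem:adm} and has $y_\Gamma=0$, so $t\in\Fp$.

For a proper graph $(H,r)$ and a positive integer $\beta$, form $H^\beta$ as follows. Join a new root $r'$ to $r$ by $2\beta$ paths of length two, and identify each of the $2\beta$ middle vertices with the root of its own copy of $\Gamma$. Let $p(\lambda)=0$ and $(x,j)\in\Sp_{H^\beta}(\lambda)$. On $H$ and on each copy of $\Gamma$, the vector $x$ is determined by its value at the root of that part. As $y_\Gamma=0$, the equation at a middle vertex says that its value is $(x_r+x_{r'})/2$. The two remaining equations are
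\[
y_H(\lambda)x_r+\beta(x_r-x_{r'})=0,\qquad \beta(x_{r'}-x_r)-\lambda x_{r'}=j .
\]
Hence $\lambda$ is not hidden in $H^\beta$, and
\begin{equation}\label{eq:ser}
y_{H^\beta}(\lambda)=-\lambda+\frac{\beta\,y_H(\lambda)}{y_H(\lambda)+\beta},
\end{equation}
with the value $\infty$ if $y_H(\lambda)=-\beta$. If $y_H+\beta$ is invertible, then $H^\beta$ is proper. We have shown that
\begin{equation}\label{eq:clos}
y\in\Fp-t\ \text{ and }\ y+\beta\text{ invertible}\quad\Longrightarrow\quad\frac{\beta y}{y+\beta}\in\Fp .
\end{equation}

Apply Lemma~\ref{lem:span} with $P=p$. Taking $y=-t$ and $\beta=\gamma$ in~(\ref{eq:clos}) gives $\gamma t/(t-\gamma)\in\Fp$. Since $\gamma$ divides $\alpha$, we get $Y\in\Fp-t$, and then $\beta\phi_\beta\in\Fp$ for $\beta\in\Ip$. So $\Fp$ is a group that contains $M\Op_p$ for some $M\geq1$. As $t\in\Fp$, we also have $\Fp-t=\Fp$.

Let $u\in\Op_p$ be invertible in $R_p$. Taking $y=Mu-M$ and $\beta=M$ in~(\ref{eq:clos}) gives $M-M/u\in\Fp$, so $M/u\in\Fp$. For an invertible $z\in R_p$ choose an integer $n\ge1$ with $u:=nM/z\in\Op_p$. Then $z=n\cdot M/u\in\Fp$. Every element of $R_p$ is a sum of two invertible elements, so $\Fp=R_p$. Thus every element of $R_p$ is the admittance of a proper graph.

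Finally choose a positive integer $\beta$ different from all $z_i+\lambda_i$, and a proper graph $H$ with
\[
y_H(\lambda_i)=\frac{\beta(z_i+\lambda_i)}{\beta-z_i-\lambda_i}\ \text{ if }z_i\ne\infty,\qquad y_H(\lambda_i)=-\beta\ \text{ if }z_i=\infty .
\]
By~(\ref{eq:ser}), $H^\beta$ has admittance $z_i$ at $\lambda_i$, and no root of $p$ is hidden in it. Lemma~\ref{lem:rep} preserves both facts and removes all other hidden eigenvalues.\qed
\end{pf}

By~(\ref{eq:y}), the value $y_H(\lambda_i)$ always lies in $\Q(\lambda_i)\cup\{\infty\}$ and determines the values at the conjugates of $\lambda_i$. Theorem~\ref{thm:int} says that these evident restrictions are the only ones.

\subsection{Universal links}
\begin{thm}\label{thm:main}
A link $(G,A,B)$ is universal if and only if none of its zeros is a totally positive algebraic integer. In particular, $(G,a,b)$ is universal if and only if the polynomial $\psi$ in~(\ref{eq:psi}) has no nonconstant monic factor in $\Z[t]$ whose roots are all real and positive.
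\end{thm}
\begin{pf}
Suppose that some controllable loads make the loaded graph uncontrollable. It then has a hidden eigenvalue, which is a totally positive algebraic integer. By Lemma~\ref{lem:match} this eigenvalue is a zero of the link.

Conversely, let the zero $\lambda$ be a totally positive algebraic integer. The equations in~(\ref{eq:W}) have coefficients in $\Q(\lambda)$, so $W(\lambda)$ contains a nonzero vector $x$ with entries in $\Q(\lambda)$. If $d_b(x)\ne0$, its slope lies in $\Q(\lambda)\cup\{\infty\}$, and Theorem~\ref{thm:int} gives a controllable load $H_b$ whose admittance at $\lambda$ equals this slope. If $d_b(x)=0$, let $H_b$ be a single vertex. By Lemma~\ref{lem:match}, $x$ extends to a hidden eigenvector of the loaded graph.\qed
\end{pf}

For one input and one port, universality is therefore decided by factoring one integer polynomial and counting the positive roots of its monic irreducible factors.

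\begin{cor}\label{cor:struct}
The following statements hold.
\begin{enumerate}
\item If $|B|>|A|$, then $(G,A,B)$ is not universal.
\item If $|B|=|A|$, then $(G,A,B)$ is universal if and only if $(G,B,A)$ is.
\item If $G$ is a tree, then $(G,a,b)$ is universal if and only if $G$ is a path with ends $a$ and $b$.
\end{enumerate}
\end{cor}
\begin{pf}
The space $W(\mu)$ is the kernel of the submatrix of $\Lp_G-\mu$ with rows $V\setminus B$ and columns $V\setminus A$. If $|B|>|A|$, every real number is a zero. If $|B|=|A|$, this matrix is square, and exchanging $A$ and $B$ transposes it. For a tree the sum in~(\ref{eq:psi}) has one term, so the zeros are the eigenvalues of the positive definite integer matrix $\Lp_G[V\setminus\Pi]$. They are totally positive algebraic integers, and there are none only if $\Pi$ contains every vertex.\qed
\end{pf}

A universal link is itself controllable, since its hidden eigenvalues would be zeros. Hence universal links with one input and one port can be chained in any order and with any orientations, and the chain is controllable from its first input. Interpolation at several points also tells us exactly which eigenvalues can be lost.

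\begin{cor}\label{cor:hid}
The following statements hold.
\begin{enumerate}
\item Let $G$ be controllable from $a$. The hidden polynomials obtained by loading $(G,a,b)$ with a controllable graph are exactly $1$ and the admissible divisors of $\psi$.
\item A polynomial is the hidden polynomial of some rooted graph if and only if it is monic, has integer coefficients, and has only real positive roots.
\end{enumerate}
\end{cor}
\begin{pf}
For the first part, a nonzero vector of $W(\lambda)$ with zero demand would be a hidden eigenvector of $G$. So, by Lemma~\ref{lem:match}, at each zero $\lambda$ the space $W(\lambda)$ has dimension one and determines a slope in $\Q(\lambda)\cup\{\infty\}$. The zero is hidden, with multiplicity one, exactly when the admittance of the load equals this slope. By Theorem~\ref{thm:int} we can make this happen or fail independently on each conjugacy class of zeros that are totally positive algebraic integers.

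In the second part necessity was noted in Section~2, and a single vertex has hidden polynomial $1$. Let $f=\prod_ip_i^{k_i}$, where the $p_i$ are distinct irreducible admissible polynomials, and let $\lambda_i$ be a root of $p_i$. Choose controllable graphs $H_i$ with $y_{H_i}(\lambda_i)=-1$ and $y_{H_i}(\lambda_l)=0$ for $l\ne i$. Join a new root by single edges to the roots of $k_i+1$ copies of $H_i$, for every $i$.

Consider a vector that vanishes at the new root and equals $h$ on a copy of $H_l$ with root $o$. The $\lambda_i$-eigenvalue equations on that copy say that $(h,-h_o)\in\Sp_{H_l}(\lambda_i)$. For $l\neq i$ they force $h=0$. For $l=i$ they have exactly one solution for each value of $h_o$. The equation at the new root says that these $k_i+1$ values have sum zero. So $\lambda_i$ is hidden with multiplicity $k_i$. Lemma~\ref{lem:rep} with $p=\prod_ip_i$ keeps these multiplicities and removes all hidden eigenvalues that are not roots of $p$. The resulting hidden polynomial has integer coefficients, so it is $f$.\qed
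\end{pf}

\begin{exmp}\label{ex:house}
The house consists of the cycle $1,2,3,4$ and a vertex $5$ adjacent to $1$ and $2$. For $a=1$ and $b=3$, formula~(\ref{eq:psi}) gives
\[
\psi=(2-t)^2+\big((3-t)(2-t)-1\big)+(2-t)=2t^2-10t+11 .
\]
The zeros $(5\pm\sqrt3)/2$ are real and positive but are not algebraic integers, so the link is universal. This depends on the loads being unweighted. At $\mu=(5+\sqrt3)/2$ the demand has slope $-\mu/(\mu-1)$. A single edge of weight $w$ has admittance $-\mu+w\mu/(\mu-w)$, which equals that slope for $w=\sqrt3-\frac12$.
\end{exmp}

\begin{exmp}\label{ex:copath}
Let $G$ be the complement of the path on $n\ge6$ vertices, and let $a,b$ be the ends of that path. We show that $(G,a,b)$ is universal. If $\Lp$ is the Laplacian matrix of the path, then $\Lp_G=nI-J-\Lp$. Put $u=n-t$ and $c=2-u$. We have $\det(\Lp-u)=-ug_n(c)$ and $\det(\Lp_G-t)=\pm tg_n(c)$, and
\[
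\big((\Lp_G-t)^{-1}\big)_{ab}=-\frac1{tu}-\big((\Lp-u)^{-1}\big)_{ab}=-\frac1{tu}+\frac1{ug_n(c)} .
\]
Therefore
\[
\psi=\pm\frac{g_n(c)-(c+n-2)}{c-2}.
\]
Since $g_n(2)=n$ and $g_n'>1$ on $[2,\infty)$, there is no root with $c\ge2$. There is none with $c\le-2$, because there $|g_n(c)|\ge n+|c|-2>|c+n-2|$. If some root were a totally positive algebraic integer, then $4-c^2$ would be one too. Its norm is at least $1$, so some conjugate root has $c=2\cos\theta$ with $4\sin^2\theta\ge1$. This gives $|g_n(c)|\le2<c+n-2$, a contradiction.
\end{exmp}

\subsection{Chains of identical cells}
For a link $(G,a,b)$ let $C_1:=G$, and let $C_{k+1}$ be the link loaded with $C_k$. Each $C_k$ is rooted at the vertex $a$ of its first cell. Such chains present only one admittance at each zero, so they ask much less of the cell than universality does.

\begin{thm}\label{thm:two}
For every link $(G,a,b)$ and every $k\ge2$, the chain $C_k$ is controllable if and only if $C_2$ is.
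\end{thm}
\begin{pf}
A hidden eigenvector of $C_k$, extended by zero over a new first cell, is a hidden eigenvector of $C_{k+1}$. So controllability passes from longer chains to shorter ones. Suppose now that $C_k$ is controllable for some $k\ge2$, so that $C_1$ and $C_2$ are too. Let $\mu$ be a zero. As $\psi$ is symmetric in $a$ and $b$, there is a nonzero $x$ with $x_b=0$ and $(\Lp_G-\mu)x=je_a$ for some $j$. Extended by zero over the later cells, it gives an element of $\Sp_{C_k}(\mu)$. Hence $y_{C_k}(\mu)=y_{C_1}(\mu)$ at every zero. By Lemma~\ref{lem:match}, $C_{k+1}$ and $C_2$ have the same hidden eigenvalues, so $C_{k+1}$ is controllable.\qed
\end{pf}

\begin{exmp}\label{ex:anti}
Let $G$ be the antiregular graph on $n\ge4$ vertices, and let $a$ be a degree-repeating vertex. The Laplacian spectrum is $\Lambda=\{0,\dots,n\}\setminus\{\lceil n/2\rceil\}$~\cite{mer94}. If $b$ is the dominating vertex, then $\Lp_Ge_b=ne_b-\mathbf{1}$, so $((\Lp_G-t)^{-1})_{ab}=-1/(t(n-t))$ and
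\[
\psi=\prod_{\mu\in\Lambda\setminus\{0,n\}}(\mu-t).
\]
If $b$ is the terminal vertex, the equation at $b$ shows that the factor $1-t$ is dropped. In both cases $n-1$ is a zero. So the cells of~\cite{hsu18} with at least four vertices are never universal, although their chains are controllable.

For $n=4$ take the triangle $1,2,3$ with the terminal vertex $4$ adjacent to $1$, and let $a=2$ and $b=4$. Load the link with the two-vertex cell $\{5,6\}$ rooted at $5$. Then $[\,1\ \ 0\ \ {-1}\ \ 1\ \ {-2}\ \ 1\,]^T$ is a hidden eigenvector for the eigenvalue $3$.
\end{exmp}

\section{Conclusions and Future Works}
A link preserves Laplacian controllability for all controllable simple loads exactly when it has no totally positive algebraic integer among its zeros. The reason is that, at any finite set of such numbers, controllable simple graphs realize every admittance that algebraic conjugation allows. The same fact determines the possible uncontrollable spectra of connected graphs with one input vertex.

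Our loads are very large and contain cycles, and we have not bounded their size. It would be useful to know how small a load suffices to expose a link that is not universal. It is also open which links are universal for restricted loads, such as trees or graphs of bounded degree. Theorem~\ref{thm:int} does not hold for trees: there $\det(\Lp_{H,r}-t)$ has constant term $1$, so the admittance can be infinite only at algebraic units (compare~\cite{bah19}).

\end{document}
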